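\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\title{On the height of dividend barriers under Poisson observations: an iterated logarithm law in a Markov additive model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study De Finetti's problem with compulsory capital injection at unit cost $\phi>1$. The surplus is a Markov additive process with finitely many regimes, and dividends are restricted to Poisson dates of intensity $\gamma$. A regime-modulated barrier strategy is known to be optimal. We ask how far its barriers can lie from those that would be optimal if each regime lasted forever, and give bounds that depend neither on the number of regimes nor on the switching rates. Suppose that the surplus has no downward jumps and that all regimes discount at rate $\delta>0$, and put $\Gamma=\phi+(\phi-1)\gamma/\delta$. For $\Gamma\ge e$, switching multiplies the largest barrier by at most $\log\log\Gamma+e-1$. Up to an additive constant depending only on $\phi$, this is sharp, and the worst factor with $n$ regimes is $n(1-(\log\Gamma)^{-1/n})$. The largest factor by which switching can divide the smallest barrier is asymptotic to $\log\Gamma/\log\log\Gamma$ as $\gamma\to\infty$. If the discount rates may also switch, staying at least $\delta$, both worst factors equal $\log\Gamma/\log\phi$ exactly. The bounds for a common discount rate extend, with a correction, to bounded downward jumps.
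\end{abstract}

\section{Introduction}

In the bail-out version of De Finetti's problem, shareholders withdraw dividends from a random surplus and must cover every deficit at a cost $\phi>1$ per unit. Retained cash delays dividends but saves on injections, and the optimal compromise is a barrier above which cash is paid out. The height of the barrier is the reserve that the company should aim to hold. Two features are often added to this model: the cash flow depends on an economic regime that follows a Markov chain, and dividends can be declared only at the arrival times of a Poisson process.

The form of the optimal strategy is by now well understood. For Brownian regimes without injections, modulated barriers were studied in \cite{JP} and, with Poisson dates, in \cite{WWY}. With injections and regime switching, see \cite{NPY}, \cite{WYY} and \cite{MNPY}. With injections and Poisson dates, a single L\'evy regime is treated in \cite{PY} and \cite{MNP}, spectrally negative Markov additive processes in \cite{MMNP}, and spectrally positive ones by Bo, Wang and Yan \cite{BWY}. Recently Noba \cite{Noba} proved the optimality of modulated periodic barriers for general Markov additive processes.

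Much less is known about where the barriers are. In \cite{BWY} the optimal vector $\mathbf b^*=(b_i^*)$ comes from a fixed point in a function space, and in \cite{Noba} it is characterized by coupled conditions on hitting times. By contrast, the barrier $a_i$ that would be optimal if a spectrally positive regime $i$ lasted forever solves one explicit scalar equation \cite{PY}. We call $a_i$ the \emph{frozen barrier}. The closest comparison that we know of is in \cite{JP}, for the Brownian problem without injections. There the value function is bounded by two one-regime value functions, and the modulated and one-regime barriers are compared numerically for two regimes.

This leads to the question of the present paper: knowing only the frozen barriers, how well can one locate $\mathbf b^*$? One might expect $\min_j a_j\le b_i^*\le\max_j a_j$. Both inequalities can fail by arbitrarily large factors. However, Poisson observation limits the failure, whatever the number of regimes and the switching rates. The limit depends on
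\[
\Gamma=\phi+(\phi-1)\gamma/\delta ,
\]
where $\gamma$ is the observation intensity and $\delta>0$ the discount rate. If there are no downward jumps, the discount rate is common to all regimes, and $\Gamma\geq e$, we prove that
\begin{equation}\label{intro}
(1-o(1))\,\frac{\log\log\Gamma}{\log\Gamma}\,\min_j a_j\ \le\ b_i^*\ \le\ (\log\log\Gamma+e-1)\max_j a_j ,
\end{equation}
where $o(1)$ is an explicit function of $\Gamma$ that vanishes at infinity. The left side is asymptotically sharp as $\gamma\to\infty$. The factor on the right is sharp up to an additive constant depending on $\phi$, and we find the worst factor for each number of regimes to the same accuracy. If the discount rate switches too, the iterated logarithms disappear and we obtain the exact constants. A version of \eqref{intro} holds for bounded downward jumps. It covers the model of \cite{BWY} with a common discount rate and bounded losses at the switching times.

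Our approach starts from a fixed point equation for the marginal value of cash. This step is not new in substance. It is a form of the link between singular control and optimal stopping \cite{KS}, with stopping at Poisson times as in \cite{DW}, and related derivative formulas appear in \cite{BWY} and \cite{MNP}. The main new step is Theorem \ref{thm.aux}. It places the barriers between a weak $L^1$ norm and an $L^1$ norm of explicit functions on $[0,\log\Gamma]$, and the iterated logarithm is the gap between these two norms. For sharpness we build a ladder of Brownian regimes, each much faster than the one below it. We also use fast switching, which we handle by the perturbed test function method \cite{Evans}.

Section \ref{sec.model} sets up the problem and states the results. Section \ref{sec.aux} studies the auxiliary equation for the marginal value. The bounds are derived in Section \ref{sec.bounds}, and the extremal models are constructed in Section \ref{sec.sharp}.

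\section{Problem Formulation and Main Results}\label{sec.model}

\subsection{Some preliminaries on L\'evy processes}

Fix $M\in[0,\infty)$. Every L\'evy process $X$ that drives a surplus below has finite mean, is not a subordinator, and has no jumps smaller than $-M$. Thus $M=0$ is the spectrally positive case. The Laplace exponent $\psi(\theta)=\log\E[e^{-\theta X_1}]$ is finite and convex on $[0,\infty)$, with $\psi(0)=0$ and $\psi(\infty)=\infty$. For $q>0$ let $\Phi(q)$ be the positive root of $\psi(\theta)=q$. Then $\psi\le q$ on $[0,\Phi(q)]$ and $\psi\ge q$ on $[\Phi(q),\infty)$. Since $\Phi$ is positive, increasing and concave,
\begin{equation}\label{conc}
\Phi(\delta+cp)\ge c\,\Phi(\delta+p),\qquad \delta,p>0,\quad c\in[0,1].
\end{equation}
When $M=0$ we also have
\begin{equation}\label{sqrt}
\Phi(\delta+c^2p)-\Phi(\delta)\le c\,\big(\Phi(\delta+p)-\Phi(\delta)\big),\qquad \delta,p>0,\quad c\in[0,1].
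\end{equation}
Indeed, the L\'evy--Khintchine formula then gives $\psi'''\le0$. So $\chi(z)=\psi(\Phi(\delta)+z)-\delta$ vanishes at $0$ and has a positive concave derivative on $[0,\infty)$. Hence $\chi'(cz)\ge c\chi'(z)$ and $\chi(cz)\ge c^2\chi(z)$. Taking $z=\chi^{-1}(p)$ gives \eqref{sqrt}.

\subsection{Problem formulation}

Let $Y$ be a Markov chain on a finite set $\cE$ with transition rates $\lambda_{ij}$. While $Y=i$, the surplus $X$ moves as a L\'evy process $X^i$ of the above kind, with generator $\cA_i$. At a switch from $i$ to $j$ it jumps by an independent copy of a random variable $J_{ij}\in[-M,0]$. The generator of $(X,Y)$ is
\[
\cA F(x,i)=\cA_iF(x,i)+\sum_{j\ne i}\lambda_{ij}\big(\E[F(x+J_{ij},j)]-F(x,i)\big).
\]
Regime $i$ has discount rate $\delta_i$. Throughout, $\delta>0$ is a number with $\delta_i\ge\delta$ for all $i$, and $\Lambda_t=\int_0^t\delta_{Y_s}\dd s$.

A strategy is a pair $(D,R)$ of adapted non-decreasing c\`adl\`ag processes with $D_{0-}=R_{0-}=0$, the cumulative dividends and injections. We require that $X-D+R\ge0$, that $D$ increase only by jumps at the arrival times of an independent Poisson process of intensity $\gamma>0$, and that the expected discounted injections be finite. For $\phi>1$ and $x\ge0$ put
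\[
V(x,i)=\sup_{D,R}\E_{x,i}\Big[\int_{[0,\infty)}e^{-\Lambda_t}\dd D_t-\phi\int_{[0,\infty)}e^{-\Lambda_t}\dd R_t\Big].
\]
The barrier strategy with vector $\mathbf b\in[0,\infty)^{\cE}$ pays the excess of the surplus over $b_{Y_t}$ at each Poisson date $t$, and injects the least capital that keeps the surplus non-negative. We use the following known result.

\begin{prop}[{\cite[Theorem 2.1]{BWY} for spectrally positive regimes; \cite[Section 3]{Noba} in general}]\label{prop.exist}
The function $V$ is finite, and there is $\mathbf b^*\in[0,\infty)^{\cE}$ whose barrier strategy attains $V(x,i)$ for all $x\ge0$ and $i\in\cE$.
\end{prop}

In what follows $\mathbf b^*$ is any such vector. The \emph{frozen model} of regime $i$ is the one-regime problem with the same $\gamma$ and $\phi$, discount rate $\delta_i$, and Laplace exponent
\[
\psi_i(\theta)=\log\E[e^{-\theta X^i_1}]+\sum_{j\ne i}\lambda_{ij}\big(\E[e^{-\theta J_{ij}}]-1\big).
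\]
The regime never changes in this model, but the switching losses, if any, still occur. Let $\Phi_i$ be the corresponding inverse, let $a_i$ be an optimal barrier of the frozen model, and put
\[
\underline a=\min_{i}a_i,\qquad \overline a=\max_i a_i,\qquad \Gamma=\phi+(\phi-1)\frac{\gamma}{\delta},\qquad L=\log\Gamma .
\]
For $M=0$ the frozen model is driven by $X^i$ alone. Then, by \cite{PY} and in the scale function notation of \cite{BWY}, $a_i$ is the root of
\[
\gamma Z_{\delta_i}(a)+\delta_iZ_{\delta_i}\big(a,\Phi_i(\delta_i+\gamma)\big)=\phi(\gamma+\delta_i).
\]
The proofs do not use this formula.

We now state the three main results, which are proved in Sections \ref{sec.bounds} and \ref{sec.sharp}.

\begin{thm}\label{thm.1}
Suppose that $\delta_i=\delta$ for all $i$. Then, for every $i\in\cE$,
\[
\rho(L)\,\underline a-M\ \le\ b_i^*\ \le\ (\log^+L+e-1)(\overline a+M),
\qquad\text{where}\quad \rho(L)=\max_{0\le s\le L}\frac{s}{L+e^s-1-s}.
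\]
Moreover $\rho(L)\sim(\log L)/L$ as $L\to\infty$.
\end{thm}

For example, let $M=0$, $\phi=1.1$ and $\delta=0.05$. With $\gamma=4$, every barrier lies in $[0.36\,\underline a,\,2.52\,\overline a]$. With $\gamma=365$, every barrier lies in $[0.18\,\underline a,\,3.61\,\overline a]$.

To discuss sharpness, fix $\gamma,\delta,\phi$ and consider all models with $M=0$, $\delta_i\equiv\delta$ and at most $n$ regimes. Let $K_n$ be the supremum of $\max_ib_i^*/\overline a$ over these models, and $k_n$ the infimum of $\min_ib_i^*/\underline a$.

\begin{thm}\label{thm.2}
\textup{(i)} There is a constant $C_\phi$, depending only on $\phi$, such that for all $n\ge1$ and $L\ge1$,
\[
n\big(1-L^{-1/n}\big)-C_\phi\ \le\ K_n\ \le\ n\big(1-L^{-1/n}\big)+10 .
\]
In particular, $\log L-C_\phi\le\sup_nK_n\le\log L+e-1$.

\textup{(ii)} For fixed $\delta$ and $\phi$, we have $k_n\sim(\log L)/L$ as $\gamma\to\infty$, uniformly in $n\ge2$.

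Both statements remain true if only Brownian regimes are allowed.
\end{thm}

The assumption of a common discount rate is essential.

\begin{thm}\label{thm.3}
Suppose that $M=0$, and let the rates $\delta_i\ge\delta$ be arbitrary. Then, for every $i\in\cE$,
\[
\frac{\log\phi}{\log\Gamma}\,\underline a\ \le\ b_i^*\ \le\ \frac{\log\Gamma}{\log\phi}\,\overline a .
\]
For every $\gamma$, $\delta$ and $\phi$, both constants are best possible, already for two Brownian regimes.
\end{thm}

We do not claim that the dependence on $M$ in Theorem \ref{thm.1} is optimal. The formulation in \cite{BWY} also admits unbounded switching losses and vanishing discount rates, which are not treated here.

\section{Auxiliary Problem for the Marginal Value}\label{sec.aux}

Let $T$ be the first Poisson date and $\zeta=\inf\{t\ge0:X_t\le0\}$. For non-negative measurable $F$ define
\begin{align*}
\cT F(x,i)&=\E_{x,i}\Big[\phi e^{-\Lambda_\zeta}\one_{\{\zeta\le T\}}+e^{-\Lambda_T}(1\vee F)(X_T,Y_T)\one_{\{T<\zeta\}}\Big]\\
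&=\E_{x,i}\Big[\phi e^{-\Lambda_\zeta-\gamma\zeta}+\gamma\int_0^\zeta e^{-\Lambda_t-\gamma t}(1\vee F)(X_t,Y_t)\,\dd t\Big].
\end{align*}
The operator $\cT$ is monotone. On bounded functions it is a contraction in the supremum norm, with constant $\gamma/(\gamma+\delta)$. Let $u$ be its fixed point, and note that $u(x,i)=\phi$ for $x\le0$. The first lemma identifies $u$ as the marginal value of cash.

\begin{lem}\label{lem.u}
For each $i$, the function $V(\cdot,i)$ is concave, its derivative equals $u(\cdot,i)$ almost everywhere, and $b_i^*$ maximizes $V(x,i)-x$. Consequently, for $z\ge0$:
\begin{itemize}
\item[\textup{(a)}] if $u(\cdot,i)>1$ on $(0,z)$, then $b_i^*\ge z$;
\item[\textup{(b)}] if $u(\cdot,i)<1$ on $(z,z+\varepsilon)$ for some $\varepsilon>0$, then $b_i^*\le z$.
\end{itemize}
\end{lem}

\begin{proof}
The constraints and the objective are linear in $(x,D,R)$, so $V(\cdot,i)$ is concave. Extra capital can be ignored and missing capital can be injected, so the right derivative $V'$ takes values in $[0,\phi]$.

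Work under $\mathrm P_{0,i}$ and put $I_t=-\inf_{s\le t}X_s$. With initial capital $x$, the minimal injections up to time $T$ are $R^x_t=(I_t-x)^+$, and the surplus available at $T$ is $U^x=X_T+x\vee I_T$. Given a measurable $m(y,j)\in[0,y]$, consider the strategy that injects minimally until $T$, then pays the surplus down to $m=m(U^x,Y_T)$, and afterwards uses $\mathbf b^*$. By the Markov property,
\begin{equation}\label{dpp}
V(x,i)\ge\E_{0,i}\Big[-\phi\int_{[0,T]}e^{-\Lambda_t}\dd R^x_t+e^{-\Lambda_T}\big(U^x-m+V(m,Y_T)\big)\Big],
\end{equation}
with equality for $m(y,j)=y\wedge b_j^*$. Fix $z\ge0$ and modify this choice by setting $m(y,i)=z$ for $y>z\vee b_i^*$. For large $x$ the event $\{Y_T=i,\ U^x>z\vee b_i^*\}$ has positive probability. Hence $V(z,i)-z\le V(b_i^*,i)-b_i^*$.

By this and concavity, $y\mapsto(y-b_j^*)^++V(y\wedge b_j^*,j)$ has right derivative $1\vee V'(y,j)$. With $\zeta_y=\inf\{t:y+X_t\le0\}$ we also have
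\[
\int_{[0,T]}e^{-\Lambda_t}\dd R^x_t=\int_x^\infty e^{-\Lambda_{\zeta_y}}\one_{\{\zeta_y\le T\}}\dd y,
\qquad
\frac{\dd U^x}{\dd x}=\one_{\{T<\zeta_x\}}\quad\text{for a.e. }x.
\]
The equality case of \eqref{dpp} and Fubini's theorem now give $V(x',i)-V(x,i)=\int_x^{x'}\cT V'(y,i)\dd y$. Thus $V'=\cT V'$ almost everywhere. By spatial homogeneity and Fubini's theorem, $\cT$ preserves equality almost everywhere, so it is also a contraction in the essential supremum norm. Therefore $V'=u$ almost everywhere. Statements (a) and (b) follow by concavity.
\end{proof}

Upper bounds on the barriers will come from the next lemma.

\begin{lem}[Verification Lemma]\label{lem.ver}
For each $i$, let $F(\cdot,i)\in C^2([-M,\infty))$ be non-negative, with bounded first and second derivatives. Suppose that $F\ge\phi$ on $[-M,0]\times\cE$ and
\begin{equation}\label{super}
(\cA-\delta_i)F(x,i)+\gamma\big(1-F(x,i)\big)^+\le0,\qquad x\ge0,\ i\in\cE .
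\end{equation}
Then $u\le F$. In particular, $F(z,i)<1$ implies $b_i^*\le z$.
\end{lem}

\begin{proof}
Inequality \eqref{super} says that $(\cA-\delta_i-\gamma)F+\gamma(1\vee F)\le0$. By It\^o's formula, the process
\[
e^{-\Lambda_t-\gamma t}F(X_t,Y_t)+\gamma\int_0^te^{-\Lambda_s-\gamma s}(1\vee F)(X_s,Y_s)\,\dd s,
\]
stopped at $\zeta$, is a non-negative local supermartingale. Since $X_\zeta\in[-M,0]$ on $\{\zeta<\infty\}$, Fatou's lemma gives $F\ge\cT F$. By monotonicity $F\ge\cT^k0$ for every $k$, and $\cT^k0\to u$. The last claim follows from the continuity of $F$ and Lemma \ref{lem.u}(b).
\end{proof}

For lower bounds we use a standard estimate. Let $\theta>0$ and $\psi_j(\theta)\ge r_j>0$ for all $j$. In regime $j$ we have $\cA e^{-\theta x}=\psi_j(\theta)e^{-\theta x}$, so $\exp(-\int_0^tr_{Y_s}\dd s-\theta X_t)$, stopped at $\zeta$, is a bounded submartingale. Letting $t\to\infty$ yields
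\begin{equation}\label{lund}
\E_{x,i}\Big[\exp\Big(-\int_0^\zeta r_{Y_s}\dd s\Big)\Big]\ge e^{-\theta(x+M)},\qquad x\ge0 .
\end{equation}
Exponential test functions already give a first localization, valid for arbitrary discount rates.

\begin{lem}\label{lem.crude}
If $M=0$, then for every $i$,
\[
\frac{\log\phi}{\max_j\Phi_j(\delta_j)}\le b_i^*\le\frac{\log\Gamma}{\min_j\Phi_j(\delta_j)} .
\]
\end{lem}

\begin{proof}
Let $v(x,i)=\phi\E_{x,i}[e^{-\Lambda_\zeta}]$. The Markov property at $T$ gives $v\le\cT v$, and so $v\le u$. By \eqref{lund}, $v(x,i)\ge\phi\exp(-x\max_j\Phi_j(\delta_j))$. The lower bound follows from Lemma \ref{lem.u}(a).

For the upper bound put $\theta=\min_j\Phi_j(\delta_j)$, $\ell=\gamma/(\gamma+\delta)$ and $F(x)=\ell+(\phi-\ell)e^{-\theta x}$. The left side of \eqref{super} is at most $-\delta_i\ell+\gamma(1-\ell)\le0$. Since $(\phi-\ell)/(1-\ell)=\Gamma$, we have $F(z)<1$ for all $z>L/\theta$, and Lemma \ref{lem.ver} applies.
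\end{proof}

\emph{In the rest of this section $\delta_i=\delta$ for all $i$.} We rescale the marginal value as
\[
w=1+\frac{\gamma+\delta}{\delta}(u-1).
\]
Then $w=\Gamma$ for $x\le0$, and $w>1$ exactly when $u>1$. If $f$ is obtained from $F$ by the same rescaling, then $F\ge\phi$ becomes $f\ge\Gamma$, and \eqref{super} becomes
\begin{equation}\label{superw}
\cA f\le\delta f+\gamma(f\wedge1).
\end{equation}
For $q>0$ put $h_q(x,i)=\E_{x,i}[e^{-q\zeta}]$ and $G_qf(x,i)=\E_{x,i}[\int_0^\zeta e^{-qt}f(X_t,Y_t)\dd t]$, so that $qG_q1=1-h_q$. The equation for $w$ can be written with any such $q$.

\begin{lem}\label{lem.w}
We have $w\ge0$ and, for every $q>0$,
\begin{equation}\label{eq.w}
w=\Gamma h_q+G_q\big[(q-\delta)w-\gamma(w\wedge1)\big].
\end{equation}
\end{lem}

\begin{proof}
Let $p=\delta+\gamma$. Since $1\vee u=1+(u-1)^+$, the equation $u=\phi h_p+\gamma G_p(1\vee u)$ becomes $w=\Gamma h_p+\gamma G_p(w-1)^+$. In particular $w\ge0$. The resolvent identities $G_p=G_q-(p-q)G_qG_p$ and $h_p=h_q-(p-q)G_qh_p$ then give
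\[
w=\Gamma h_q+G_q\big[\gamma(w-1)^+-(p-q)w\big].
\]
This is \eqref{eq.w}, because $(w-1)^+=w-w\wedge1$.
\end{proof}

We come to the key estimate. For $s\le L$ define
\[
q(s)=\delta+\gamma e^{s-L}\in(\delta,\delta+\gamma],\qquad \Theta_i(s)=\Phi_i(q(s)).
\]
Each $\Theta_i$ is continuous and increasing, and depends only on the frozen model of regime $i$.

\begin{thm}\label{thm.aux}
If $\delta_j=\delta$ for all $j$, then for every $i$,
\[
\sup_{0\le s\le L}\frac{s}{\max_j\Theta_j(s)}-M\ \le\ b_i^*\ \le\ \int_0^L\frac{\dd s}{\min_j\Theta_j(s)} .
\]
\end{thm}

\begin{proof}
\emph{Lower bound.} Fix $s\in[0,L]$ and put $q=q(s)$ and $\theta=\max_j\Theta_j(s)$. As $\delta\le q\le\delta+\gamma$, the function $y\mapsto(q-\delta)y-\gamma(y\wedge1)$ is smallest at $y=1$. Hence \eqref{eq.w} gives $w\ge\Gamma h_q+(q-\delta-\gamma)(1-h_q)/q$. Since $\Gamma-1=(\phi-1)(\gamma+\delta)/\delta$, this reads
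\[
w-1\ge\frac{\gamma+\delta}{q}\Big[\Big(1+(\phi-1)\frac q\delta\Big)h_q-1\Big].
\]
Here $1+(\phi-1)q/\delta=e^s+\phi(1-e^{s-L})\ge e^s$, and $h_q(x,i)\ge e^{-\theta(x+M)}$ by \eqref{lund}. Thus $w(x,i)>1$ for $0\le x<s/\theta-M$, and Lemma \ref{lem.u}(a) applies.

\emph{Upper bound.} Put $\Theta(s)=\min_j\Theta_j(s\wedge L)$ for $s\in\mathbb R$. For $\varepsilon>0$ let $\vartheta(s)=\varepsilon^{-1}\int_{s-\varepsilon}^s\Theta(t)\dd t$. This function is $C^1$, non-decreasing, bounded away from $0$ and $\infty$, and at most $\Theta$. Its derivative is bounded. Let $S$ solve
\[
S'(x)=\vartheta(S(x)),\qquad S(0)=0,
\]
on $\mathbb R$, and put $f(x,i)=f(x)=\Gamma e^{-S(x)}$. Then $S$ is increasing, convex and $C^2$. So $f\ge\Gamma$ on $[-M,0]$, and $f$ has the regularity required in Lemma \ref{lem.ver}.

Fix $x\ge0$ and put $\theta=S'(x)$. By convexity,
\[
f(x+y)\le f(x)e^{-\theta y}\quad\text{for all }y,\quad\text{with equality at }y=0 .
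\]
On functions that do not depend on the regime, $\cA$ acts in regime $i$ as the generator of the L\'evy process with exponent $\psi_i$. The maximum principle for that generator gives $\cA f(x,i)\le\psi_i(\theta)f(x)$. Since $0<\theta\le\Phi_i(q(S(x)\wedge L))$, we obtain
\[
\cA f(x,i)\le q\big(S(x)\wedge L\big)f(x)=\delta f(x)+\gamma\big(f(x)\wedge1\big),
\]
which is \eqref{superw}. Finally, $f(z)<1$ as soon as $S(z)>L$, that is, for $z>\int_0^L\dd s/\vartheta(s)$. Apply Lemma \ref{lem.ver} and let $\varepsilon\downarrow0$.
\end{proof}

\section{Bounds on the Regime-modulated Barriers}\label{sec.bounds}

We use Theorem \ref{thm.aux} twice, once for the switching model and once for each frozen model. For the latter it gives
\begin{equation}\label{frozen}
s\le(a_j+M)\,\Theta_j(s)\quad\text{for all }s\le L,\qquad\qquad a_j\le\int_0^L\frac{\dd t}{\Theta_j(t)} .
\end{equation}
In particular $a_j+M>0$. From \eqref{conc} we also have
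\begin{equation}\label{slow}
\Theta_j(t)\ge e^{t-s}\,\Theta_j(s),\qquad t\le s\le L .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm.1}]
Let $s_0=1\wedge L$. By \eqref{frozen} and \eqref{slow},
\begin{equation}\label{head}
\int_0^{s_0}\frac{\dd t}{\min_j\Theta_j(t)}\le(\overline a+M)\frac{e^{s_0}-1}{s_0}\le(e-1)(\overline a+M).
\end{equation}
By \eqref{frozen}, the integral over $[s_0,L]$ is at most $(\overline a+M)\int_{s_0}^L\dd t/t=(\overline a+M)\log^+L$. Theorem \ref{thm.aux} now gives the upper bound.

Next fix $s\in[0,L]$. In the second inequality of \eqref{frozen}, use \eqref{slow} on $[0,s]$ and monotonicity on $[s,L]$. This gives
\[
\underline a\le a_j\le\frac{e^s-1+L-s}{\Theta_j(s)}\qquad\text{for every }j .
\]
The lower bound follows from Theorem \ref{thm.aux}.

It remains to estimate $\rho(L)$ for large $L$. The choice $s=\log L-\log\log L$ shows that $\rho(L)\ge(1-o(1))(\log L)/L$. Conversely, the ratio defining $\rho$ is at most $(\log L)/L$ when $s\le\log L$. When $\log L\le s\le L$, it is at most $s/(e^s-1)\le(\log L)/(L-1)$.
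\end{proof}

The upper bound can be approached only if the first inequality of \eqref{frozen} is nearly an equality, for some $j$, at most scales $s$. The proof of the next lemma shows that a spectrally positive regime can serve only one scale.

\begin{lem}\label{lem.n}
If $L\ge1$, then $K_n\le n(1-L^{-1/n})+10$.
\end{lem}

\begin{proof}
Rescale space so that $\overline a=1$. Then $\Theta_j(s)\ge s$ for all $s\le L$. Let $t_j$ be the largest $s\in[1,L]$ with $\Theta_j(s)\le s^2$, and let $t_j=1$ if there is none. We claim that
\begin{equation}\label{onescale}
\frac1{\Theta_j(s)}\le\frac{\one_{\{s\le t_j\}}}{t_j}+4s^{-3/2},\qquad 1<s\le L .
\end{equation}
For $s>t_j$ this holds because $\Theta_j(s)>s^2$. Let $1<s\le t_j$, and put $r=t_j-4\log t_j$. By \eqref{sqrt} with $c=t_j^{-2}$,
\[
\Theta_j(r)-\Phi_j(\delta)\le t_j^{-2}\,\Theta_j(t_j)\le1 .
\]
Therefore
\[
\Theta_j(s)\ge\Phi_j(\delta)\ge\Theta_j(r)-1\ge t_j-4\log t_j-1\ge t_j-4\sqrt{t_j}.
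\]
Together with $\Theta_j(s)\ge s$, this gives
\[
\frac1{\Theta_j(s)}-\frac1{t_j}=\frac{t_j-\Theta_j(s)}{t_j\Theta_j(s)}\le\frac{4}{s\sqrt{t_j}}\le4s^{-3/2},
\]
which proves \eqref{onescale}.

Arrange the $t_j$ as $1=t_0\le t_1\le\dots\le t_n\le L$, repeating a value if there are fewer than $n$ regimes. Theorem \ref{thm.aux}, \eqref{head} and \eqref{onescale} yield
\[
b_i^*\le(e-1)+8+\sum_{j=1}^n\Big(1-\frac{t_{j-1}}{t_j}\Big).
\]
By the inequality of arithmetic and geometric means, $\sum_jt_{j-1}/t_j\ge nt_n^{-1/n}\ge nL^{-1/n}$.
\end{proof}

\section{Sharpness of the Bounds}\label{sec.sharp}

In this section $M=0$, and all the examples have Brownian regimes. The exponent $c\theta(\theta-\sigma)$ corresponds to drift $c\sigma$, variance $2c$ and generator $c(F''+\sigma F')$. We first bound the barriers of one regime, or of two regimes that alternate quickly.

\begin{lem}\label{lem.fast}
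Consider either one Brownian regime, with $\pi_1=1$, or two Brownian regimes with $\lambda_{12}=\beta\pi_2$ and $\lambda_{21}=\beta\pi_1$, where $\pi_1,\pi_2>0$ and $\pi_1+\pi_2=1$. Put $\widetilde\psi=\sum_i\pi_i\psi_i$ and $\widetilde\delta=\sum_i\pi_i\delta_i$, and let $\widetilde\Phi$ be the inverse of $\widetilde\psi$. Suppose that $z>0$ satisfies one of the following conditions:
\begin{itemize}
\item[\textup{(a)}] $\delta_i\equiv\delta$, $\ \widetilde\psi(\theta)=c\theta(\theta-\sigma)$ with $c,\sigma>0$, and $\delta(e^{\sigma z}-1-\sigma z)>(\phi-1)c\sigma^2$;
\item[\textup{(b)}] $z\,\widetilde\Phi(\widetilde\delta)>\log\big(\phi+(\phi-1)\gamma/\widetilde\delta\big)$.
\end{itemize}
Then $\max_ib_i^*\le z$, provided in the case of two regimes that $\beta$ is large enough.
\end{lem}

\begin{proof}
Let $\widetilde\cA=\sum_i\pi_i\cA_i$. In case (a) take
\[
F(x)=1-\eta+\frac{\delta'}{c\sigma^2}\big(e^{\sigma(z-x)}-1-\sigma(z-x)\big),
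\]
with $\delta'<\delta$ close to $\delta$. Then $F\ge1-\eta$ and $\widetilde\cA F=\delta'$. In case (b) take
\[
F(x)=\eta+\ell+(\phi-\ell)e^{-\widetilde\Phi(\widetilde\delta)x},\qquad \ell=\gamma/(\gamma+\widetilde\delta).
\]
The function $(\widetilde\cA-\widetilde\delta)F+\gamma(1-F)^+$ is at most $\delta'-\delta+(\delta+\gamma)\eta$ in case (a), and at most $-\widetilde\delta\eta$ in case (b). Hence, for small $\eta>0$,
\begin{equation}\label{strict}
\inf F>0,\qquad F(0)>\phi,\qquad F(z)<1,\qquad \sup_{x\ge0}\big[(\widetilde\cA-\widetilde\delta)F+\gamma(1-F)^+\big]<0 .
\end{equation}
For one regime, Lemma \ref{lem.ver} finishes the proof.

For two regimes put $g_i=(\cA_i-\delta_i)F-(\widetilde\cA-\widetilde\delta)F$. In both cases $g_i$, $g_i'$ and $g_i''$ are bounded on $[0,\infty)$, and $\pi_1g_1+\pi_2g_2=0$. The function $F_\beta(x,i)=F(x)+g_i(x)/\beta$ therefore satisfies
\[
(\cA-\delta_i)F_\beta=(\cA_i-\delta_i)F-g_i+\beta^{-1}(\cA_i-\delta_i)g_i=(\widetilde\cA-\widetilde\delta)F+O(1/\beta),
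\]
uniformly in $x\ge0$. By \eqref{strict}, Lemma \ref{lem.ver} applies to $F_\beta$ for large $\beta$.
\end{proof}

We now construct the ladder. Fix $\sigma_*\ge16$, depending only on $\phi$, such that $e^\sigma\ge2(\phi-1)\sigma$ for all $\sigma\ge\sigma_*$. Put
\[
\kappa(\sigma)=\log\big(2(\sigma+1)(\sigma+2)\big),\qquad C_0=\sum_{p\ge4}\frac{1+\kappa(p^2)}{p^2}<\infty .
\]

\begin{lem}\label{lem.ladder}
Let $m\ge2$, let $\sigma_1<\dots<\sigma_m$ be perfect squares in $[\sigma_*,L)$, and put $\sigma_0=0$. There is an irreducible model with $m$ Brownian regimes, all with positive drift and discount rate $\delta$, such that
\[
\overline a\le1\qquad\text{and}\qquad b_m^*\ge\sum_{k=1}^m\Big(1-\frac{\sigma_{k-1}}{\sigma_k}\Big)-C_0 .
\]
\end{lem}

\begin{proof}
For $k=1,\dots,m$ put
\[
q_k=\frac{\delta e^{\sigma_k}}{(\phi-1)\sigma_k}\ge2\delta,\qquad \psi_k(\theta)=\frac{q_k}{\sigma_k+1}\,\theta(\theta-\sigma_k).
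\]
The chain leaves regime $k$ at rate $q_k-\delta$. It moves to $k-1$ if $k\ge2$, and to $m$ if $k=1$. For the frozen regime $k$, condition (a) of Lemma \ref{lem.fast} with $z=1$ reduces to $e^{\sigma_k}>(1+\sigma_k)^2$, which is true. Hence $\overline a\le1$.

Define
\[
d_k=\frac{\sigma_k-\sigma_{k-1}-\kappa(\sigma_k)}{\sigma_k+1},\qquad x_0=0,\qquad x_k=d_1+\dots+d_k .
\]
If $\sigma_k=p^2$, then $p\ge4$ and $\sigma_k-\sigma_{k-1}\ge2p-1\ge\kappa(p^2)$. So $d_k\ge0$. We prove by induction on $k$ that
\begin{equation}\label{rung}
w(x,k)\ge\Gamma e^{-\sigma_k}\qquad\text{for }x\le x_k .
\end{equation}

Start from $(x,k)$ with $x\le x_k$, and let $\tau$ be the first switching time. Equation \eqref{eq.w} with $q=\delta$ and the strong Markov property give
\begin{equation}\label{step}
w(x,k)\ge\E_{x,k}\big[e^{-\delta(\tau\wedge\zeta)}w(X_{\tau\wedge\zeta},Y_{\tau\wedge\zeta})\big]-\frac{\gamma}{q_k},
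\qquad\text{where}\quad\frac{\gamma}{q_k}\le\Gamma\sigma_ke^{-\sigma_k}.
\end{equation}
The variable under the expectation is non-negative. On the event $\{X_\tau\le x-d_k\}$ it is at least $e^{-\delta\tau}\Gamma e^{-\sigma_{k-1}}$. Indeed, if $\zeta\le\tau$, then $w$ takes the value $\Gamma$. Otherwise $0<X_\tau\le x_{k-1}$, so $k\ge2$ and the induction hypothesis applies.

Let $\xi$ be the increment of $X^k$ over an independent exponential time of rate $q_k$. Then
\[
\E[e^{-\theta\xi}]=\frac{q_k}{q_k-\psi_k(\theta)}=\frac1{1+\theta}\cdot\frac{\sigma_k+1}{\sigma_k+1-\theta},\qquad 0\le\theta<\sigma_k+1 .
\]
So $\xi$ is distributed as the difference of independent exponential variables of rates $1$ and $\sigma_k+1$. It follows that
\[
\E_{x,k}\big[e^{-\delta\tau};\,X_\tau\le x-d_k\big]=\frac{q_k-\delta}{q_k}\,\mathrm P(\xi\le-d_k)\ge\frac{e^{-(\sigma_k+1)d_k}}{2(\sigma_k+2)}=(\sigma_k+1)e^{\sigma_{k-1}-\sigma_k}.
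\]
Inserting this in \eqref{step} gives $w(x,k)\ge\Gamma(\sigma_k+1)e^{-\sigma_k}-\Gamma\sigma_ke^{-\sigma_k}$, which is \eqref{rung}.

Since $\sigma_m<L$, we have $w(\cdot,m)>1$ on $(0,x_m)$, and so $b_m^*\ge x_m$. Finally,
\[
d_k\ge1-\frac{\sigma_{k-1}}{\sigma_k}-\frac{1+\kappa(\sigma_k)}{\sigma_k},
\]
and the last terms sum to at most $C_0$ because the $\sigma_k$ are distinct squares.
\end{proof}

With these two lemmas we can prove the remaining theorems.

\begin{proof}[Proof of Theorem \ref{thm.2}]
(i) The upper bound is Lemma \ref{lem.n}. For the lower bound, note that $y\mapsto n(1-e^{-y/n})$ vanishes at $0$ and is $1$-Lipschitz on $[0,\infty)$. If $L<4\sigma_*$, then $n(1-L^{-1/n})\le\log(4\sigma_*)$ and there is nothing to prove.

Let $L\ge4\sigma_*$. Put $t_j=(L/4)^{j/n}$ for $0\le j\le n$, and round up to the squares $\widehat t_j=\lceil\sqrt{t_j}\,\rceil^2$. Then
\[
t_j\le\widehat t_j<(\sqrt{t_j}+1)^2\le L,\qquad 1/\widehat t_j\ge1/t_j-2t_j^{-3/2}.
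\]
Let $\sigma_1<\dots<\sigma_m$ be the distinct values among $\widehat t_1,\dots,\widehat t_n$ that are at least $\sigma_*$, so that $1\le m\le n$. Put $\sigma_0=0$, and for $0<s\le\sigma_m$ let $\sigma(s)$ be the smallest $\sigma_k\ge s$. If $s\in(t_{j-1},t_j]$ and $s\ge\sigma_*$, then $\sigma(s)\le\widehat t_j$, and so $1/\sigma(s)\ge1/t_j-2s^{-3/2}$. On the omitted range $1<s<\sigma_*$ we have $1/t_j\le1/s$. Hence
\begin{align*}
\sum_{k=1}^m\Big(1-\frac{\sigma_{k-1}}{\sigma_k}\Big)=\int_0^{\sigma_m}\frac{\dd s}{\sigma(s)}
&\ge n\big(1-(L/4)^{-1/n}\big)-\log\sigma_*-4\\
&\ge n\big(1-L^{-1/n}\big)-\log(4\sigma_*)-4 .
\end{align*}
If $m=1$, the left side equals $1$, which is the ratio given by a single regime. If $m\ge2$, apply Lemma \ref{lem.ladder}. In either case the lower bound holds with $C_\phi=C_0+4+\log(4\sigma_*)$. Letting $n\to\infty$ and using Theorem \ref{thm.1} gives the statement on $\sup_nK_n$.

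(ii) By Theorem \ref{thm.1}, $\rho(L)\le k_n\le k_2$. So it suffices to give an example with two regimes. For large $L$ put $r=L-1$, $\mu=\log r$ and $c_0=\delta/\log\phi$, and let
\[
\psi_1(\theta)=(\delta+\gamma)\,\theta(\theta-r),\qquad \psi_2(\theta)=c_0\big(\theta+\theta^2/r\big).
\]
Since $\psi_1(L)\ge\delta+\gamma$, we have $\Theta_1(L)\le L$, and \eqref{frozen} gives $a_1\ge1$. Since $\psi_2(\log\phi)\ge\delta$, Lemma \ref{lem.crude} gives $a_2\ge1$.

Choose the weights so that $\pi_1(\delta+\gamma)=\pi_2c_0\mu/r$. Then $\widetilde\psi(\theta)=c\theta(\theta-\sigma)$ with
\[
c=\pi_2c_0\frac{\mu+1}{r},\qquad \sigma=r\,\frac{\mu-1}{\mu+1}\sim L,\qquad c\sigma^2=O(L\log L).
\]
Put $z=(\log L+2\log\log L)/\sigma$. Then $e^{\sigma z}=L(\log L)^2$, so condition (a) of Lemma \ref{lem.fast} holds for large $L$. With sufficiently fast switching, both barriers are at most $z\sim(\log L)/L$.
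\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.3}]
Lemma \ref{lem.crude}, applied to the frozen models, gives $\log\phi\le a_j\Phi_j(\delta_j)\le L$ for all $j$. Inserting this in Lemma \ref{lem.crude} for the switching model gives both inequalities. In the two examples below $\gamma,\delta,\phi$ are fixed and $N\to\infty$.

\emph{The upper constant.} Take
\[
\delta_1=\delta,\quad\psi_1(\theta)=\theta^2/N,\quad\lambda_{12}=1/N;\qquad
\delta_2=N,\quad\psi_2(\theta)=N^3\theta(\theta-1),\quad\lambda_{21}=N^2 .
\]
Lemma \ref{lem.crude} gives $a_1\le L/\sqrt{\delta N}$. Applied to the frozen regime $2$ with $N$ in place of $\delta$, it gives $a_2\le\log(\phi+(\phi-1)\gamma/N)$. Thus $\limsup\overline a\le\log\phi$.

Restricting the expectation in $u=\cT u$ to the event that $T$ precedes the first switch gives
\[
u(\cdot,1)\ge\ell_N:=\frac{\gamma}{\gamma+\delta+1/N}.
\]
Put $p=N^2+N+\gamma$. In regime $2$, the strong Markov property at the first switch gives
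\[
u(x,2)\ge\phi e^{-\Phi_2(p)x}+\ell_N\frac{N^2}{p}\big(1-e^{-\Phi_2(p)x}\big),\qquad x\ge0.
\]
The right side decreases in $x$. Since $\Phi_2(p)\to1$, it tends to $\ell+(\phi-\ell)e^{-x}$ with $\ell=\gamma/(\gamma+\delta)$, and this limit exceeds $1$ for $x<L$. By Lemma \ref{lem.u}(a), $\liminf b_2^*\ge L$. Hence $\liminf b_2^*/\overline a\ge L/\log\phi$.

\emph{The lower constant.} Take
\[
\delta_1=\delta,\quad\psi_1(\theta)=N^2\theta(\theta-1);\qquad
\delta_2=N,\quad\psi_2(\theta)=N\big(L\theta/\log\phi\big)^2 .
\]
Theorem \ref{thm.aux} for the frozen regime $1$ gives $a_1\ge L/\Phi_1(\delta+\gamma)$, which tends to $L$. Lemma \ref{lem.crude} gives $a_2\ge L$. With $\pi_1=\pi_2=1/2$ we have $\widetilde\delta\to\infty$ and $\widetilde\Phi(\widetilde\delta)\to1$. Hence every $z>\log\phi$ satisfies condition (b) of Lemma \ref{lem.fast} for large $N$, and then both barriers are at most $z$ when the switching is fast enough. So $b_i^*/\underline a$ comes arbitrarily close to $(\log\phi)/L$.
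\end{proof}

\end{document}
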